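# EXPONENTIAL LOCALITY OF ISOTROPIC TOTAL VARIATION DENOISING UNDER GAUSSIAN PIXEL NOISE, AND DOMAIN DECOMPOSITION IN ONE SWEEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rudin–Osher–Fatemi model with isotropic total variation is considered on a rectangle, in an infinite dimensional setting. The datum is an arbitrary bounded image plus independent Gaussian noise, of any positive variance, in each pixel. It is proven that the influence of boundary values on the solution decays exponentially with the distance, in mean square. Without noise the decay can be as slow as the reciprocal of the distance. Consequently, one sweep of the classical alternating Schwarz method, or one round of independent subdomain solves, yields the global minimizer up to a mean square error that is exponentially small in the overlap. The constants in the decay estimate are not explicit. In pixel units they depend only on the noise level, the regularization parameter and a bound for the image.

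**Key words.** domain decomposition, total variation minimization, image restoration, locality, prescribed curvature, random field Ising model

**AMS subject classifications.** 68U10, 94A08, 49M27, 49Q20, 60K35

## 1. Introduction

In the model of Rudin, Osher and Fatemi [19] an image is restored from an observation $g$ as the minimizer $u^*$ of

$$J(u):=\frac12\|u-g\|_{L^2(\Omega)}^2+\alpha\int_\Omega|Du|, \tag{1.1}$$

where $\alpha>0$ and the total variation is taken with the Euclidean norm. We measure lengths in pixels, let $\Omega$ be a rectangle composed of pixels, and assume that

$$g=\hat u+\sigma\eta. \tag{1.2}$$

Here $\hat u$ is a bounded measurable image and $\sigma>0$. The function $\eta$ is constant on each pixel, with independent standard Gaussian values.

For large images one would like to solve (1.1) on small subdomains. Since the total variation is neither smooth nor additive, minimizing $J$ alternately on subdomains, as in [10, 12], need not lead to $u^*$; see the counterexample in [15]. Such methods nevertheless perform well in experiments [12]. Provably convergent overlapping methods were obtained from the predual problem by Chang, Tai, Wang and Yang [8], with an energy error $O(1/n)$ after $n$ iterations; see also [11]. Langer and Gaspoz [14] derived primal counterparts in infinite dimensions, in which the total variation is weighted by a partition of unity. In a finite element setting, Park [18] showed that the dual energy error decreases linearly down to a threshold of order $|\Omega|/\delta^2$, where $\delta$ is the overlap.

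These results treat $g$ as an arbitrary function, although (1.2) is the assumption under which the model is introduced, for instance in [14]. For arbitrary data the problem is far from local: boundary values at distance $R$ can change the solution by an amount of order $\alpha/R$ (Remark 2.2).

We show that the noise removes this long range dependence. For every bounded $\hat u$ and all $\alpha,\sigma>0$, the influence of boundary values at distance $R$ is exponentially small in mean square (Theorem 2.1). This has three consequences.

(i) The classical alternating method is exponentially accurate in the overlap after one sweep, from any initial guess.

(ii) Independent subdomain solves, glued once, reach a mean square error $\varepsilon$ per pixel with overlap $O(\log(1/\varepsilon))$, whatever the size of the image and the number of subdomains.

(iii) From the first sweep on, the error of the alternating method of [14] decays exponentially with the distance from the overlapping regions.

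The closest earlier work belongs to statistical physics. The level sets of $u^*$ minimize a perimeter plus a random volume term, so they are continuum analogues of ground states of the random field Ising model. For that model on $\mathbb Z^2$, Aizenman and Wehr [4] proved that the boundary influence vanishes, and Aizenman and Peled [3] obtained a power law. Exponential decay is due to Ding and Xia [9] and to Aizenman, Harel and Peled [2]. In three dimensions the influence does not vanish for weak noise [13]. From these papers we take the surface tension estimate, the Gaussian shift and the screening by disagreement circuits.

Two obstacles prevent the use of [2, 9] for (1.1). Firstly, these works concern a field of constant mean, that is, a blank image, and they use lattice symmetries to verify the tortuosity criterion of [1]. A general image has no symmetries. We replace this step by a compactness argument for measures on curves. Secondly, on a lattice two ground states either agree at a site or differ by a fixed amount, whereas two level lines of (1.1) can be arbitrarily close without coinciding. We handle this by a lower bound for the area between wrongly ordered level lines, combined with a coupling of two noise fields.

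Section 2 states the main theorem and applies it to the algorithms. Section 3 collects the required properties of level sets. In Section 4 we prove decay faster than any power, and in Section 5 we improve it to exponential decay.

## 2. Overlapping domain decomposition algorithms

### 2.1. Basic terminology

For $z\in\mathbb Z^2$ and $R\in\mathbb N$ put $P_z:=z+[0,1)^2$, $Q_R(z):=z+[-R,R)^2$ and $Q_R:=Q_R(0)$. The sets $P_z$ are the *pixels*, and a *pixel set* is a finite union of pixels. The domain $\Omega$ is an open axis-parallel rectangle with corners in $\mathbb Z^2$. We write $\eta=\sum_{z\in\mathbb Z^2}\eta_z1_{P_z}$. Open discs are denoted by $B(x,r)$ and area by $|\cdot|$. The constants $C,c>0$ may change from line to line.

A function $u\in BV(\Omega)$ is a *local solution in* $V\subset\mathbb R^2$ if $J(u)\le J(v)$ whenever $v=u$ on $\Omega\setminus V$. For given exterior values there is exactly one, and $u^*$ is a local solution in every $V$. We use the standard comparison principle: if $u,v$ are local solutions in $V$, $\kappa\ge0$, and $u\le v+\kappa$ on $\Omega\setminus V$, then $u\le v+\kappa$ on $\Omega$.

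### 2.2. Locality

**THEOREM 2.1.** *Let $\alpha,\sigma,\beta>0$. There are $C,c>0$, depending only on these numbers, with the following property. Let $g$ be given by (1.2) with $\|\hat u\|_{L^\infty(\Omega)}\le\beta$. For every pixel $P_z$ of $\Omega$ and every integer $R\ge4$ there is a random variable $\omega_R(z)$ with*

$$\mathbb E\,\omega_R(z)^2\le Ce^{-cR}$$

*such that any two local solutions $u_1,u_2$ in $Q_R(z)$ satisfy $\|u_1-u_2\|_{L^\infty(P_z)}\le\omega_R(z)$.*

The exterior values of $u_1$ and $u_2$ are arbitrary and may depend on the noise. The proof occupies Sections 3–5. The assumptions of Theorem 2.1 remain in force for the results of this section.

*Remark 2.2.* Let $\hat u=0$, $\Omega=(-2R,2R)\times(0,1)$ and $G(x_1):=\int_0^{x_1}g$. Suppose that $|G|\le\alpha/2$ on $[-R,R]$. Then every constant $k$ with $|k|\le\alpha/(2R)$ is a local solution in $Q_R$, because $\mathbf p=(kx_1-G(x_1),0)$ satisfies $\operatorname{div}\mathbf p=k-g$ and $|\mathbf p|\le\alpha$ there. For $\sigma=0$ this always happens, so the noise is indispensable. For $\sigma>0$ it happens with probability at least $e^{-CR}$, so the exponential order in Theorem 2.1 cannot be improved.

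### 2.3. Alternating algorithm

Let $\Omega_1,\dots,\Omega_M\subset\Omega$ be open. Each may consist of many separated subdomains of one colour, so that $M$ need not grow with the image.

> **Algorithm 2.1** Alternating version
>
> Choose any $u^0\in BV(\Omega)$. For $n=0,1,2,\dots$ set $v_0=u^n$, compute
> $$v_j=\arg\min\{J(v):\ v=v_{j-1}\text{ on }\Omega\setminus\Omega_j\},\qquad j=1,\dots,M,$$
> and put $u^{n+1}=v_M$.

**THEOREM 2.3.** *Let $\delta\ge4M$ be an integer. Suppose that for every pixel $P_z$ of $\Omega$ some $\Omega_i$ contains $Q_\delta(z)\cap\Omega$. Then there are random variables $e_z$, not depending on $u^0$, such that*

$$\sup_{n\ge1}\|u^n-u^*\|_{L^\infty(P_z)}\le e_z,\qquad \mathbb E\,e_z^2\le CM^2\delta^2e^{-c\delta/M}.$$

*Proof.* Put $R=\lfloor\delta/M\rfloor$. Let $v$ be a local solution in $\Omega_j$ with $|v-u^*|\le\kappa$ on $(Q_R(y)\cap\Omega)\setminus\Omega_j$. We claim that

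$$|v-u^*|\le\kappa+\omega_R(y)\quad\text{on }P_y. \tag{2.1}$$

Let $\bar u$ be the local solution in $Q_R(y)$ with exterior values $\max\{u^*,v-\kappa\}$. Comparison gives $\bar u\ge u^*$. Hence $v\le\bar u+\kappa$ outside $Q_R(y)\cap\Omega_j$, and by comparison everywhere. Since $\bar u\le u^*+\omega_R(y)$ on $P_y$, one half of (2.1) follows. The other half is symmetric.

Fix $z$ and $i$ as in the hypothesis. Let $\bar\omega$ be the maximum of $\omega_R(y)$ over the pixels of $\Omega$ with $|y-z|_\infty\le\delta$. Induction on $j=i,\dots,M$, using (2.1) and starting with $\kappa=0$, gives in every sweep

$$|v_j-u^*|\le(j-i+1)\bar\omega\quad\text{on }P_y\ \text{ if }|y-z|_\infty\le(M-j)R.$$

Take $e_z=M\bar\omega$ and bound $\bar\omega^2$ by the sum of the $\omega_R(y)^2$. □

### 2.4. Parallel algorithm

Now let the $\Omega_i\subset\Omega$ be open rectangles, and let $\theta_i\ge0$ satisfy $\sum_i\theta_i=1$ on $\Omega$.

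> **Algorithm 2.2** Parallel version
>
> Compute independently $u_i=\arg\min_u\ \frac12\|u-g\|^2_{L^2(\Omega_i)}+\alpha\int_{\Omega_i}|Du|$, and return $\tilde u=\sum_i\theta_iu_i$.

**THEOREM 2.4.** *Let $\delta\ge4$ be an integer. Suppose that $Q_{\delta+1}(z)\cap\Omega\subset\Omega_i$ whenever $\theta_i$ does not vanish on $P_z$. Then*

$$\mathbb E\sum_z\|\tilde u-u^*\|_{L^\infty(P_z)}^2\le C|\Omega|e^{-c\delta},$$

*where the sum runs over the pixels of $\Omega$. In particular, if $\delta\ge c^{-1}\log(C|\Omega|\varepsilon^{-3})$, then $\|\tilde u-u^*\|_{L^\infty(\Omega)}\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Every $u_i$ that contributes on $P_z$, extended by zero, is a local solution in $Q_\delta(z)$. Hence $|\tilde u-u^*|\le\omega_\delta(z)$ on $P_z$. The last statement is Markov's inequality. □

The alternating method of [14, Algorithm 2.4] starts from $u_j=f_j=0$ and performs, cyclically in $i$, the updates

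$$f_i=g+\sum_{j\ne i}(u_j-f_j),\qquad u_i=\arg\min_u\ \tfrac12\|u-f_i\|_{L^2(\Omega)}^2+\alpha\int_\Omega\theta_i|Du|,$$

with Lipschitz weights $\theta_i$. After $n$ sweeps it returns $u^n=g+\sum_j(u_j-f_j)$.

**COROLLARY 2.5.** *If $R\ge4$ and $\theta_i=1$ on $Q_{R+1}(z)\cap\Omega$, then these iterates satisfy $\|u^n-u^*\|_{L^\infty(P_z)}\le\omega_R(z)$ for all $n\ge1$.*

*Proof.* On $O=Q_{R+1}(z)\cap\Omega$ we have $\theta_j=0$, and hence $u_j=f_j$, for $j\ne i$. Thus $f_i=g$ and $u^n=u_i$ on $O$. Therefore $u^n1_O$ is a local solution in $Q_R(z)$. □

## 3. Level sets

Dividing $u$ and $g$ by $\alpha$, we assume from now on that $\alpha=1$.

### 3.1. Preliminaries

For $h\in L^\infty(\Omega)$ and $E\subset\Omega$ let

$$\mathcal E_h(E):=\operatorname{Per}(E)-\int_Eh\,dx,$$

with the perimeter taken in $\Omega$. We call $E$ a *local minimizer for $h$ in $V$* if no modification of $E$ inside $V$ lowers $\mathcal E_h$. Inclusions between such sets are meant up to null sets. We use four classical facts.

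**(F1)** If $u$ is a local solution in $V$ and $\overline{V'}\subset\operatorname{int}V$, then $\{u>t\}$ is a local minimizer for $g-t$ in $V'$, for every $t$. This is the local form of the level set characterization in [7].

**(F2)** The perimeter is submodular. Moreover, for sets $A\subset B\subset\Omega$ and $K$ of finite perimeter,

$$\operatorname{Per}(A\cup(B\cap K))+\operatorname{Per}(A\cup(B\setminus K))\le\operatorname{Per}A+\operatorname{Per}B+2\mathcal H^1\big(\partial^*K\cap(B\setminus A)^{(1)}\big).$$

Here $X^{(1)}$ is the set of points where $X$ has density one. This follows by comparing one-sided traces on the reduced boundaries [16, Chapter 16].

**(F3)** Call $E$ a $\Lambda$-minimizer in an open set $O\subset\mathbb R^2$ if a compactly supported modification $E'$ lowers the perimeter by at most $\Lambda|E\triangle E'|$. Then in $O$ the set $E$ is bounded by a locally finite family of disjoint embedded $C^{1,1}$ curves of curvature at most $\Lambda$. This is the regularity theorem [16, Part III] together with the first variation.

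**(F4)** If $E_j$ is a $\lambda_j$-minimizer in $B(0,1/\lambda_j)$ and $\lambda_j\to0$, then a subsequence converges locally to $\emptyset$, to $\mathbb R^2$ or to a half-plane. The boundaries converge locally as $C^1$ graphs [16, Part III].

A local minimizer for $h$ is a $\|h\|_\infty$-minimizer. This extends up to $\partial\Omega$. Indeed, in a disc of radius at most $1/4$ centred in $\overline\Omega$, reflect $E$ and $h$ across the at most two sides of $\Omega$ that meet the disc. Minimality is preserved, as one sees by averaging the indicator of a competitor over the reflections and using the coarea formula.

For a pixel set $V$, let $E_V^-(h)$ be the smallest minimizer of $\mathcal E_h$ among sets $E\subset V\cap\Omega$. Let $E_V^+(h)$ be the largest minimizer among sets $E\supset\Omega\setminus V$. By submodularity both exist and increase with $h$, and every local minimizer in $V$ lies between them. The *disagreement set*

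$$\mathcal D(V):=(E_V^+\setminus E_V^-)\cap V$$

depends only on $h|_V$, and

$$\mathcal D(V)\cap V'\subset\mathcal D(V')\qquad\text{for }V'\subset V. \tag{3.1}$$

Let $\overline{\mathcal D}(V)$ be the support of $1_{\mathcal D(V)}dx$. By (F3) it differs from $\mathcal D(V)$ by a null set.

**LEMMA 3.1.** *Let $V'\subset V$ be pixel sets, and let $K$ be a component of $\mathbb R^2\setminus\overline{\mathcal D}(V)$ with $\overline K\subset\operatorname{int}V'$. Then $|\mathcal D(V')\cap K|=0$.*

*Proof.* The boundary of $K$ lies in $\partial E_V^+\cup\partial E_V^-\cup\partial\Omega$, so it has finite length. Put $A=E_V^+\subset B=E_{V'}^+$. Since $\partial K\subset\overline{\mathcal D}(V)$, (F3) shows that $A$ has positive density at every point of $\partial K\cap\Omega$. The last term in (F2) therefore vanishes, and

$$\mathcal E_h(A\cup(B\cap K))+\mathcal E_h(A\cup(B\setminus K))\le\mathcal E_h(A)+\mathcal E_h(B).$$

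The two sets on the left compete with $A$ and $B$, respectively, so both are minimizers. Maximality of $A$ gives $B\cap K\subset A$. The same argument for the complements gives $E_V^-\cap K\subset E_{V'}^-$. Hence $\mathcal D(V')\cap K\subset\mathcal D(V)\cap K$, which is null. □

The next lemma says that level lines cannot be in the wrong order on a very thin set.

**LEMMA 3.2.** *Let $y\in\Omega$ and $B=B(y,1/4)$.*

*(a) If $h\le-9$ on $B\cap\Omega$, every local minimizer for $h$ in $B$ is disjoint from $B$. If $h\ge9$ there, it contains $B\cap\Omega$.*

*(b) Let $\Delta>0$ and $\Lambda\ge4$, with $|h|,|h+\Delta|\le\Lambda$ on $B\cap\Omega$. Let $E_1,E_2$ be local minimizers in $B$ for $h$ and $h+\Delta$, respectively. If $E_1\setminus E_2$ has density one at $y$, then*

$$|(E_1\setminus E_2)\cap B|\ge c\,\Delta^3\Lambda^{-5}$$

*with an absolute constant $c>0$.*

*Proof.* By reflection we may disregard $\partial\Omega$.

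(a) Submodularity and the isoperimetric inequality give

$$\operatorname{Per}(E\setminus B)\le\operatorname{Per}E+\operatorname{Per}B-\operatorname{Per}(B\setminus E)\le\operatorname{Per}E+8|E\cap B|.$$

Thus removing $B$ lowers the energy by at least $|E\cap B|$. For the second claim take complements.

(b) Move $y$ to $0$ and dilate by $\Lambda/\lambda$, where $\lambda<1/6$ is a small absolute constant. Both sets become $\lambda$-minimizers in $B(0,1/\lambda)$, the fields are bounded by $\lambda$, and $\Delta$ becomes $\Delta'=\lambda\Delta/\Lambda$. It suffices to show that $\bar m:=|(E_1\setminus E_2)\cap B(0,1/\lambda)|\ge c\Delta'^3$, and we may assume $\bar m\le\lambda$.

If $\lambda$ is small enough, then after a rotation

$$E_i\cap[-2,2]^2=\{x_2<f_i(x_1)\},\qquad |f_i|,|f_i'|,|f_i''|\le1.$$

To see this, apply (F4) along a sequence $\lambda\to0$. The limits satisfy $E_1\subset E_2$, $0\in\overline{E_1}$ and $0\notin\operatorname{int}E_2$. So they are the same half-plane, with $0$ on its boundary.

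Put $w=f_1-f_2$. Let $\psi$ be Lipschitz, with compact support in $(-2,2)$ and $0\le\psi\le w_+$. Replace $f_1$ by $f_1-\psi$ and $f_2$ by $f_2+\psi$, and add the two minimality inequalities. Where $\psi=w$ the graphs are exchanged, and all terms cancel except the one containing $\Delta'$. Since $s\mapsto\sqrt{1+s^2}$ has second derivative in $[0,1]$, we obtain

$$\Delta'\int\psi\le\int_{\{0<\psi<w\}}\big(|\psi'|\,|w'-\psi'|+2\psi\big). \tag{3.2}$$

For $\rho\le1$ let $m(\rho)=\int_{-\rho}^\rho w_+$, and take $\psi=w_+$ on $[-\rho,\rho]$. If $w(\rho)>0$, continue $\psi$ by $w(s)-2(s-\rho)^2$ up to its first zero $\rho+\ell$. Do likewise on the left, and set $\psi=0$ elsewhere.

On such a tail $\psi''\le-2$. This implies, for the integrals over the tail,

$$\int\psi\ge\ell^3/6,\qquad \ell\max\psi\le2\int\psi,\qquad\int|\psi'|\le2\max\psi.$$

The first bound also holds for initial pieces of the tail, so $\bar m<1/6$ guarantees that the zero is reached with $\ell<1$. Since $|w'-\psi'|\le4\ell$, a tail contributes at most $18\int\psi$ to the right-hand side of (3.2). With $\ell$ the longer of the two tail lengths, we get

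$$m(\rho+\ell)\ge(1+\Delta'/18)\,m(\rho),\qquad\ell^3\le6\,m(\rho+\ell).$$

Iterate $\rho\mapsto\rho+\ell$ from $\rho=1/2$, where $m>0$. The values of $m$ grow geometrically and are at most $\bar m$, so $\rho$ exceeds $1$ after finitely many steps. Summing the step lengths gives $1/2\le C\bar m^{1/3}/\Delta'$. □

### 3.2. Capacity and noise

Let $\tau\in\{1,\frac12,\frac14,\dots\}$. For measurable $D$, let $D^\tau$ be the union of the closed squares of the grid $\tau\mathbb Z^2$ that meet $D$ in positive area. A *$\tau$-path in $D$* is a self-avoiding polygonal line through the centres of successively side-adjacent such squares, or a subarc of one. An edge-disjoint family $\Gamma$ of these paths satisfies

$$\tau\sum_{\gamma\in\Gamma}\mathcal H^1(\gamma\cap P_z)\le2|D^\tau\cap P_z|. \tag{3.3}$$

Note that $\mathcal D(V)^\tau$ decreases to $\overline{\mathcal D}(V)$ as $\tau\to0$.

For pixel sets $S\subset V$, let $N^\tau(S,V)$ be $\tau$ times the maximal number of edge-disjoint $\tau$-paths from $S$ to $V^c$ in $D=\mathcal D(V\setminus S)\cup S\cup V^c$. By Menger's theorem this is a minimum over unions $K$ of $\tau$-squares with $S\subset K\subset V$. The quantity minimized is the total length of those sides in $\partial K$ that separate two squares of $D^\tau$. Hence $N^\tau(S,V)\le\mathcal H^1(\partial S)$, and $N^\tau(S,V)$ decreases to a limit $N(S,V)$ as $\tau\to0$. We call this limit the *capacity*.

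From now on $h=a+\sigma\eta$ with deterministic $a\in L^\infty(\Omega)$. Then $N(S,V)$ depends only on the noise in $V\setminus S$. A bounded random function $\phi=\sum_{P_z\subset S}\phi_z1_{P_z}$ is *predictable in $S$* if there is a unit vector $e$ such that each $\phi_z$ depends only on the $\eta_y$ with $P_y\subset S$ and $y\cdot e>z\cdot e$.

The oscillation bound and part (b) below are continuum versions of estimates in [3, 4]. Part (a) parallels the influence bound for decision trees in [17].

**LEMMA 3.3.** *Almost surely, the two problems defining $E_V^\pm$ have unique minimizers. Moreover:*

*(a) If $\phi$ is predictable in $S$, then*

$$\mathbb E\int_{\mathcal D(V)}\phi\,dx\le\sigma^{-1}\,\mathbb EN(S,V)\,\big(\mathbb E\|\phi\|_{L^2}^2\big)^{1/2}.$$

*(b) For each $\varepsilon>0$ there is $q=q(\varepsilon,\sigma)>0$ such that, conditionally on the noise outside $S$, with probability at least $q$,*

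$$|\mathcal D(V)\cap S|\le\varepsilon|S|^{1/2}N(S,V).$$

*Proof.* Both minimal energies are concave Lipschitz functions of $(\eta_z)$. At a point of differentiability the derivative in $\eta_z$ is $-\sigma|E\cap P_z|$ for every minimizer $E$. Since unions of minimizers are minimizers, uniqueness follows. Also, $F:=\mathcal E_h(E_V^-)-\mathcal E_h(E_V^+)$ satisfies almost everywhere

$$\partial F/\partial\eta_z=\sigma|\mathcal D(V)\cap P_z|\ge0\qquad(P_z\subset V). \tag{3.4}$$

We claim that $F$ oscillates by at most $2N(S,V)$ as the noise in $S$ varies. By (3.4) it suffices to compare fields $h\le h'$ that agree outside $S$. The sets $A=E_V^-(h)\subset B=E_V^+(h')$ are local minimizers in $V\setminus S$, so $B\setminus A\subset\mathcal D(V\setminus S)\cup S\cup V^c$. Let $K$ realize $N^\tau(S,V)$. Then $A\cup(B\cap K)$ competes with $E_V^-(h')$, and $A\cup(B\setminus K)$ competes with $E_V^+(h)$. The volume terms cancel, and (F2) gives $F(h')-F(h)\le2N^\tau(S,V)$. Letting $\tau\to0$ proves the claim.

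(a) Condition on the noise outside $S$ and put $Z=\sum\phi_z\eta_z$. Predictability gives $\mathbb EZ=0$ and $\mathbb EZ^2=\mathbb E\|\phi\|^2_{L^2}$. By (3.4) and Gaussian integration by parts,

$$\sigma\,\mathbb E\int_{\mathcal D(V)}\phi\,dx=\mathbb E[FZ]\le N(S,V)\,(\mathbb EZ^2)^{1/2}.$$

Now average over the noise outside $S$.

(b) Condition in addition on the noise components in $S$ orthogonal to $\xi=|S|^{-1/2}\sum_{P_z\subset S}\eta_z$. Then $dF/d\xi=\sigma|S|^{-1/2}|\mathcal D(V)\cap S|$. So the asserted inequality fails on a set of $\xi$ of length at most $2/(\sigma\varepsilon)$. Take $q=\mathbb P(|\xi|>1/(\sigma\varepsilon))$. □

## 4. Decay of the capacity

Define

$$\Phi(R):=\sup\ \mathbb EN(Q_R,Q_{10R})\le8R,$$

where the supremum is over all rectangles $\Omega$ as above and all $a\in L^\infty(\Omega)$.

**THEOREM 4.1.** *For every $s>0$ there is $C=C(s,\sigma)$ with $\Phi(R)\le CR^{-s}$.*

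The proof is by contradiction. At suitable scales the paths that realize the capacity converge to rectifiable curves. We show that all such limit curves are tangent to a single line field. They are then confined to thin channels, which is incompatible with Lemma 3.3(a).

### 4.1. Rescaling

Suppose that $R^s\Phi(R)$ is unbounded. Choose $R_n\to\infty$ such that $\Phi_n:=\Phi(R_n)>0$ and

$$\Phi(r)\le(R_n/r)^s\,\Phi_n\qquad\text{for }r\le R_n. \tag{4.1}$$

For each $n$ fix $\Omega$ and $a$ with $\mathbb EN(Q_{R_n},Q_{10R_n})\ge\Phi_n/2$. There are only finitely many pixel sets $S\subset V\subset Q_{20R_n}$. Hence we can choose $\tau_n$ so small that the following holds for all of them.

**(T1)** $\mathbb E|\mathcal D(V)^{\tau_n}\setminus\mathcal D(V)|+\mathbb E[N^{\tau_n}(S,V)-N(S,V)]\le\Phi_n/n$.

**(T2)** With probability at least $1-1/n$, any two pixels of $Q_{20R_n}$ that are joined by a curve avoiding $\overline{\mathcal D}(V)$ are also joined by a curve avoiding $\mathcal D(V)^{\tau_n}$.

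We shrink the plane by the factor $R_n$. For $U\subset(-20,20)^2$ let $[U]$ be the union of the pixels $P_z$ with $z/R_n\in U$. Write $\mathcal D_n(U)$, $\overline{\mathcal D}_n(U)$ and $\mathcal D_n^\tau(U)$ for the shrunken copies of $\mathcal D([U])$, $\overline{\mathcal D}([U])$ and $\mathcal D([U])^{\tau_n}$. Put

$$m_n^U:=\frac{R_n}{\Phi_n}1_{\mathcal D_n(U)}\,dx,\qquad N_n(S,U):=\frac{N([S],[U])}{\Phi_n},$$

and abbreviate $m_n^U(R_n^{-1}[S])$ to $m_n^U(S)$. Because the dimension is two, both inequalities of Lemma 3.3 hold unchanged in the new coordinates, with $m_n^U$ and $N_n$ in place of $1_{\mathcal D(V)}dx$ and $N$.

If $S$ has positive distance from $U^c$, then

$$\limsup_n\ \mathbb EN_n(S,U)<\infty. \tag{4.2}$$

Indeed, let $r=\lfloor bR_n\rfloor$ with a small fixed $b>0$. Every path from $[S]$ to $[U]^c$ visits some $Q_r(z)$ with $z\in r\mathbb Z^2$ and $Q_{10r}(z)\subset[U]\setminus[S]$, and then leaves $Q_{10r}(z)$. By (3.1), $N([S],[U])$ is at most a sum of boundedly many terms $N(Q_r(z),Q_{10r}(z))$. Now use (4.1).

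A *bundle in* $U\subset(-10,10)^2$ is a sequence of random edge-disjoint families $\Gamma_n$ of shrunken $\tau_n$-paths in $\mathcal D_n(U)$. We require that, for some $b>0$, all paths have diameter at least $b$ and distance at least $b$ from $U^c$. Parametrize them with constant speed, and define on $\mathcal C=C([0,1],\mathbb R^2)$ the measures

$$\pi_n:=\frac{\tau_n}{\Phi_n}\,\mathbb E\sum_{\gamma\in\Gamma_n}\delta_\gamma .$$

By (3.3), (T1), Lemma 3.3(a) and (4.2), the integrals $\int\operatorname{length}(\gamma)\,d\pi_n$ are bounded. So the $\pi_n$ have bounded mass and are tight by the Arzelà–Ascoli theorem. Along a subsequence they converge weakly to a measure $\pi$ carried by rectifiable curves.

Let $\mu$ be the image of $ds\,d\pi(\gamma)$ under the map to position and unit tangent. It is a measure on $\mathbb R^2\times S^1$, and we denote its first marginal by $\nu$.

Let $f\ge0$ be lower semicontinuous on $\mathcal C\times\mathbb R^2$. Let $\phi_n\ge0$ be uniformly bounded random functions, constant on shrunken pixels, with $f(\gamma,x)\le\phi_n(x)$ for $x\in\gamma\in\Gamma_n$ and large $n$. Weighted length is lower semicontinuous, so (3.3) and (T1) give

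$$\iint_\gamma f(\gamma,x)\,ds\,d\pi\le2\liminf_n\ \mathbb E\int\phi_n\,dm_n^U. \tag{4.3}$$

In particular, by inner approximation,

$$\nu(O)\le2\liminf_n\ \mathbb E\,m_n^U(O)\qquad\text{for open }O. \tag{4.4}$$

If the $\phi_n$ are predictable in $S=\{\operatorname{dist}(\cdot,U^c)>b/3\}$, then (4.3), Lemma 3.3(a) and (4.2) yield

$$\iint_\gamma f(\gamma,x)\,ds\,d\pi\le C\liminf_n\big(\mathbb E\|\phi_n\|_{L^2}^2\big)^{1/2}. \tag{4.5}$$

Taking deterministic $\phi_n$ shows that **$\nu$ has a density in $L^2(\mathbb R^2)$.**

### 4.2. Passable directions

For a unit vector $v$ let $\Sigma(x,v,r)$ be the segment from $x-rv$ to $x+rv$. A curve *follows* it *with precision $\kappa$* if some subarc lies in the open $\kappa r$-neighbourhood of the segment and joins the open $\kappa r$-neighbourhoods of its endpoints.

Put $r_k=10^{-k}$. We call $v$ *passable at $x$* if, for all $\kappa>0$ and $|w|\le1$,

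$$\lim_{k\to\infty}\liminf_{n\to\infty}\mathbb P\Big(\mathcal D_n^\tau(B(x,3r_k))\text{ contains a curve following }\Sigma(x+r_kw,v,r_k)\text{ with precision }\kappa\Big)=1.$$

This notion does not refer to any bundle, and it is preserved under passing to subsequences.

**LEMMA 4.2.** *For every bundle there is a subsequence along which $v$ is passable at $x$ for $\mu$-almost every $(x,v)$.*

*Proof.* Fix a rational $\kappa\in(0,1/10)$ and a vector $e$ from a countable dense subset of $S^1$. Let $z_k(x)$ be a point of $\kappa r_k\mathbb Z^2$ nearest to $x+10r_ke$. Let $A_{n,k}(x)$ be the event that $\mathcal D_n^\tau(B(z_k(x),5r_k))$ contains a curve following $\Sigma(z_k(x),e,r_k)$ with precision $2\kappa$. Only countably many parameters occur, so we may assume that all limits $p_k(x)=\lim_n\mathbb P(A_{n,k}(x))$ exist.

The event $A_{n,k}(x)$ depends only on the noise in the slab $4r_k<(y-x)\cdot e<16r_k$. These slabs lie ahead of $x$ in direction $e$, and they are disjoint for different $k$.

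Let $G_{l,l'}$ be the open set of pairs $(\gamma,x)$ such that $\gamma$ follows $\Sigma(x+10r_ke,e,r_k)$ with precision $\kappa$ for all $l\le k\le l'$. Let $\chi\ge0$ be continuous and supported in $\{\operatorname{dist}(\cdot,U^c)>2b/3\}$. On the shrunken pixel with lower left corner $x$, define $\phi_n$ as the supremum of $\chi$ on that pixel times $\prod_{k=l}^{l'}1_{A_{n,k}(x)}$.

For large $l$ the function $\phi_n$ is predictable. By (3.1) it dominates $\chi1_{G_{l,l'}}$ along the paths of $\Gamma_n$ when $n$ is large. Hence (4.5) and independence give

$$\iint_\gamma\chi\,1_{G_{l,l'}}\,ds\,d\pi\le C\Big(\int\chi^2\prod_{k=l}^{l'}p_k\,dx\Big)^{1/2}.$$

Let $l'\to\infty$ and put $G_l=\bigcap_{l'}G_{l,l'}$. Since $\nu$ has an $L^2$ density, the inequality extends to bounded Borel $\chi$. It follows that $\prod_{k\ge l}p_k(x)>0$ for $ds\,d\pi$-almost every $(\gamma,x)\in G_l$.

If $\gamma$ has unit tangent $v$ at $x$ and $|v-e|<\kappa/20$, then $(\gamma,x)\in G_l$ for large $l$, by differentiability. Therefore $p_k(x)\to1$ for $\mu$-almost every $(x,v)$ with $|v-e|<\kappa/20$. As $\nu$ is absolutely continuous, almost every such $x$ is, for each $j$, a density point of one of the sets

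$$Z_{j,l}=\{y:\ p_k(y)\ge1-1/j\text{ for all }k\ge l\}.$$

Given $|w|\le1$ and large $k$, we can then find $y\in Z_{j,l}$ within $\kappa r_k$ of $x+r_kw-10r_ke$. We have $|z_k(y)-x-r_kw|\le2\kappa r_k$, so $B(x,3r_k)\subset B(z_k(y),5r_k)$. On $A_{n,k}(y)$, by (3.1), the set $\mathcal D_n^\tau(B(x,3r_k))$ contains a curve following $\Sigma(x+r_kw,v,r_k)$ with precision $5\kappa$. Since $j$, $\kappa$ and $e$ range over countable sets, the lemma follows. □

**LEMMA 4.3.** *For every convergent bundle and $\nu$-almost every $x$, all directions passable at $x$ are parallel.*

*Proof.* Let $x\in\operatorname{supp}\nu$ have two linearly independent passable directions $v,v'$. Write $B_r=B(x,r)$, $Y_k=N_n(B_{r_k},B_{3r_k})$, and let $y_k$ be the smallest median of $Y_k$. For fixed $n$ the $Y_k$ are independent. Put $\varepsilon=10^{-4}$.

*Step 1.* We show that for all large $k$, and $n$ large depending on $k$,

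$$\mathbb P(Y_{k+1}\le\varepsilon y_k)\ge1-\varepsilon. \tag{4.6}$$

Let $r=r_k$ and $\varepsilon'=\varepsilon/160$. Take $q=q(\varepsilon',\sigma)$ from Lemma 3.3(b), and fix $L$ with $e^{-Lq/8}\le\varepsilon$. With probability at least $q/2$,

$$m_n^{B_{3r}}(B_r)\le2\varepsilon'ry_k. \tag{4.7}$$

Divide $B_{3r/10}\setminus B_{r/10}$ into concentric annuli $W_1,\dots,W_L$ of width $d=r/(5L)$. Let $W_i'$ be the middle third of $W_i$. The variables $Z_i=m_n^{W_i}(W_i')$ are independent.

Choose a fine finite net of vectors $w$ and then a small $\kappa$, depending only on $L,v,v'$. In the plane, two curves crossing a parallelogram in its two directions must meet. Hence, if all segments $\Sigma(x+rw,v,r)$ and $\Sigma(x+rw,v',r)$ are followed with precision $\kappa$, the following curves form a grid. This grid meets every curve that starts in $B_{r/3}$ and reaches distance $d/20$ from its starting point.

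By passability and (T2), for large $k$ and then large $n$, the following holds with probability at least $1-q/4$: every component of $\mathbb R^2\setminus\overline{\mathcal D}_n(B_{3r})$ that meets $B_{3r/10}$ has diameter less than $d/4$. On this event Lemma 3.1 gives $Z_i\le m_n^{B_{3r}}(W_i')$ for all $i$.

Combining this with (4.7), we have $\sum_iZ_i\le2\varepsilon'ry_k$ with probability at least $q/4$. In that case at least half of the $Z_i$ are at most $\zeta:=4\varepsilon'ry_k/L$. Thus $\sum_i\mathbb P(Z_i\le\zeta)\ge Lq/8$, and independence yields

$$\mathbb P(\min_iZ_i>\zeta)\le e^{-Lq/8}\le\varepsilon.$$

Every path counted in $Y_{k+1}$ has length at least $d/4$ in the pixels of each $W_i'$. By (3.1) and (3.3), letting $\tau\to0$, we get $Y_{k+1}\le8Z_i/d$. Since $8\zeta/d=\varepsilon y_k$, this proves (4.6).

*Step 2.* Fix a large $k_0$ and let $l\ge1$. For large $n$, (4.6) gives $y_{k+1}\le\varepsilon y_k$ for $k_0\le k<k_0+2l$. So the event that $Y_k>\varepsilon^ly_{k_0}$ for all $k_0+l<k\le k_0+2l$ has probability at most $\varepsilon^l$. It is independent of $Y_{k_0}$. Since $y_{k_0}\le2\mathbb EY_{k_0}$, (4.2) gives

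$$\mathbb E\min_{k_0\le k\le k_0+2l}Y_k\le3\varepsilon^l\,\mathbb EY_{k_0}\le C\varepsilon^l.$$

A path of $\Gamma_n$ that meets $B(x,r_{k_0+2l}/2)$ crosses all of these annuli. By (3.1) and (T1), such paths have $\pi_n$-mass at most $C\varepsilon^l+o(1)$. Passing to the limit, we obtain

$$\pi(\gamma\text{ meets }B(x,r))\le C_x\,r^2\qquad\text{for all }r>0. \tag{4.8}$$

*Step 3.* Let $X_j$ be the closed set of $x\in\operatorname{supp}\nu$ for which (4.8) holds with $C_x=j$. Cover it by $O(r^{-2})$ discs of radius $r$ centred in $X_j$. The number of these discs met by $\gamma$ has bounded $\pi$-integral as $r\to0$. By Fatou's lemma, $\pi$-almost every curve meets $X_j$ in a finite set. Hence $\nu(X_j)=0$ for all $j$. □

### 4.3. Proof of Theorem 4.1

*Step 1: a stream function.* Stop the shrunken paths counted in $N^{\tau_n}(Q_{R_n},Q_{10R_n})$ when they first reach $\partial[-9,9]^2$. Along a subsequence, one side receives at least a quarter of their expected number. The four cases are alike, so suppose it is the right side. Keep the part of each such path after its last visit to $\{x_1=2\}$.

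This gives a bundle in $U=(1,10)\times(-10,10)$, consisting of simple left-right crossings of $[2,9]\times[-9,9]$. Denote its limit objects by $\pi^0,\mu^0,\nu^0$. The total mass $T$ of $\pi^0$ is at least $1/8$.

Let $G=(2,9)\times(-10,10)$. Close a crossing $\gamma$ along the upper part of $\partial G$, and let $w_\gamma(x)$ be the winding number of this loop about $x\in G\setminus\gamma$. It equals $0$ or $1$ for simple crossings, hence also for their uniform limits.

Every fixed point $x$ is avoided by $\pi^0$-almost every curve. Indeed, the function $y\mapsto(|y-x|\,|\log|y-x||)^{-1}$ is square integrable near $x$, hence $\nu^0$-integrable there, while its integral along any curve through $x$ diverges. By dominated convergence,

$$H(x):=\int w_\gamma(x)\,d\pi^0(\gamma)$$

is continuous on $G$. It equals $0$ for $x_2<-9$ and $T$ for $x_2>9$. Green's formula shows that $DH$ is the first marginal of $v^\perp\,d\mu^0(x,v)$, where $v^\perp$ is $v$ rotated by $\pi/2$. Thus $|DH|\le\nu^0$ and $H\in H^1(G)$.

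*Step 2: all limit curves follow the level lines of $H$.* Consider any other bundle whose paths lie in a compact subset of $G$, with limit objects $\pi,\mu,\nu$ along a further subsequence. Apply Lemma 4.2 to both bundles and Lemma 4.3 to the first. Since $\nu$ is absolutely continuous, $\nabla H(x)\cdot v=0$ for $\mu$-almost every $(x,v)$. For mollifications $H_j$ of $H$ we get

$$\int\operatorname{osc}_\gamma H_j\,d\pi\le\int|\nabla H_j\cdot v|\,d\mu\le\int|\nabla H_j-\nabla H|\,d\nu\to0,$$

because $\nu$ has an $L^2$ density. As $H_j\to H$ locally uniformly, $H$ is constant on $\pi$-almost every curve.

*Step 3: one channel.* For an open interval $I\subset(0,T)$ put $O_I=\{H\in I,\ 5<x_1<6\}$. Integration along vertical lines gives

$$\nu^0(O_I)\ge\int_{O_I}|\partial_2H|\,dx\ge|I|.$$

Choose a finite union $S$ of open squares with $\nu^0(S)\ge|I|/2$, such that $\overline S$ has a compact neighbourhood $S'\subset O_I$. By (4.4) and Lemma 3.3(a),

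$$\liminf_n\ \mathbb EN_n(S,U)\ge\frac{\sigma|I|}{4|O_I|^{1/2}}. \tag{4.9}$$

Take the shrunken paths counted in $N^{\tau_n}([S],[U])$. Stop each on first reaching the boundary of $G'=(3,8)\times(-9.5,9.5)$, and keep the part after its last visit to $S'$. This is a bundle in $U\setminus S$, and the mass of its limit is at least the right-hand side of (4.9).

By Step 2, almost every limit curve stays in $\{H\in I\}\subset\{|x_2|\le9\}$. It therefore ends on a vertical side of $G'$. So it has length at least $1$ in $W\cap\{H\in I\}$, where $W=G'\setminus\{4\le x_1\le7\}$. Put $U'=U\setminus\{5\le x_1\le6\}$. Then (4.4) and (3.1) give

$$\frac{\sigma|I|}{4|O_I|^{1/2}}\le2\liminf_n\ \mathbb E\,m_n^{U'}(W\cap\{H\in I\}). \tag{4.10}$$

*Step 4: many channels.* Apply (4.10), along a common subsequence, to $L$ disjoint intervals of length $T/L$. The right-hand sides sum to at most $2\limsup_n\mathbb E\,m_n^{U'}(W)$. By Lemma 3.3(a) and (4.2), this is bounded independently of $L$.

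On the other hand, the sets $O_I$ are disjoint with total area at most $20$, so at least half of them have area at most $40/L$. The left-hand sides therefore sum to at least $c\sigma T\sqrt L$. For large $L$ this is a contradiction. □

## 5. Exponential decay

We return to (1.2) with $\|\hat u\|_\infty\le\beta$, and write $\mathcal D_t$ for the disagreement set of the field $h=g-t$. The exploration in the next proof is modelled on disagreement percolation [6].

**PROPOSITION 5.1.** *There are $C,c>0$, depending only on $\sigma$ and $\beta$, such that for all $t\in\mathbb R$, $z\in\mathbb Z^2$ and $R\ge3$,*

$$\mathbb E\,|\mathcal D_t(Q_R(z))\cap Q_2(z)|\le Ce^{-cR}.$$

*Proof. Step 1: a small shift outweighs the boundary values.* Let $\ell$ be a large integer and $\Delta=\ell^{-2}$. For $j\in\mathbb Z^2$ define the block $K_j=\ell j+[0,\ell)^2$ and its enlargement $\hat K_j=Q_{20\ell}(\ell j)$. Let $\mathcal G_j$ be the event that

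$$E^+_{\hat K_j}(h)\subset E^-_{\hat K_j}(h+\Delta)\quad\text{in the }\tfrac12\text{-neighbourhood of }K_j.$$

We claim that $\mathbb P(\mathcal G_j)\to1$ as $\ell\to\infty$, uniformly in $j$, $t$, $\Omega$ and $\hat u$. With probability tending to one, $|g|\le\ell$ on $\hat K_j\cap\Omega$. Assume this.

If $|t|\ge\ell+10$, then $\mathcal G_j$ holds by Lemma 3.2(a). Otherwise use Lemma 3.2(b) with $\Lambda=2\ell+11$. Since $E^-(h)\subset E^-(h+\Delta)$, failure of $\mathcal G_j$ forces

$$|\mathcal D_t(\hat K_j)\cap Q_{2\ell}(\ell j)|\ge c\ell^{-11}.$$

By Lemma 3.3(a) and Theorem 4.1, this area has expectation at most $4\ell\sigma^{-1}\Phi(2\ell)\le C\ell^{-12}$. Markov's inequality proves the claim.

*Step 2: a second noise field.* On one block, the laws of $\eta$ and $\eta+\Delta/\sigma$ have total variation distance at most $\ell\Delta/\sigma$. Hence, independently for each block, we can couple $\eta$ with a standard Gaussian $\tilde\eta$ so that $\tilde\eta=\eta+\Delta/\sigma$ on the block with probability at least $1-1/(\sigma\ell)$. In that case we call the block *successful*.

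Call $j$ *good* if $\mathcal G_j$ holds and all blocks in $\hat K_j$ are successful. Fix $\ell$ so large that each index fails to be good with probability at most $p=8^{-1600}$.

Let $V=Q_R(z)$. Start with the set $\mathcal B$ of all $j$ for which $\hat K_j\not\subset V$. As long as possible, pick an unexamined index $j\notin\mathcal B$ adjacent to $\mathcal B$, reveal $(\eta,\tilde\eta)$ on $\hat K_j$, and add $j$ to $\mathcal B$ if it is not good.

At the end put $\eta'=\tilde\eta$ on the revealed blocks and $\eta'=\eta$ elsewhere. The decision to reveal a block uses only blocks revealed earlier. Therefore $\eta'$ has the same law as $\eta$. Put $h'=\hat u+\sigma\eta'-t$ and $W=\bigcup_{j\notin\mathcal B}K_j\subset V$.

*Step 3: comparison in $W$.* Suppose that a revealed block $K_i$ is unsuccessful. The indices $j$ with $K_i\subset\hat K_j$ form a square containing $i$. None of them is good, and one of them was examined. Hence they all end up in $\mathcal B$. It follows that $h'\ge h$ on $W$.

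Put $A=E_V^+(h)$ and $B=E_V^-(h')$. If $j\notin\mathcal B$ is adjacent to $\mathcal B$, then $j$ is good and $h'=h+\Delta$ on $\hat K_j\subset V$. Near $K_j$ we thus have

$$A\subset E^+_{\hat K_j}(h)\subset E^-_{\hat K_j}(h')\subset B.$$

So $X=(A\setminus B)\cap W$ is null near $\partial W$. Submodularity and $h'\ge h$ give

$$\mathcal E_h(A\setminus X)+\mathcal E_{h'}(B\cup X)\le\mathcal E_h(A)+\mathcal E_{h'}(B).$$

By the uniqueness in Lemma 3.3, $|X|=0$ almost surely. Since $h$ and $h'$ have the same law,

$$\mathbb E|\mathcal D_t(V)\cap Q_2(z)|=\mathbb E\big[|A\cap Q_2(z)|-|B\cap Q_2(z)|\big]\le16\,\mathbb P(Q_2(z)\not\subset W).$$

*Step 4: counting.* We may assume that $k=\lfloor R/\ell\rfloor-50$ is positive. If $Q_2(z)\not\subset W$, there is a self-avoiding chain of $k$ adjacent indices, none of them good, starting at one of at most four given indices. Goodness is independent for indices in one residue class modulo $40\mathbb Z^2$. Hence such a chain exists with probability at most $4\cdot4^kp^{k/1600}=4\cdot2^{-k}$. □

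*Proof of Theorem 2.1.* Put

$$\Lambda=2\|g\|_{L^\infty(Q_3(z)\cap\Omega)}+9,\qquad X=\int_{\mathbb R}|\mathcal D_t(Q_{R-1}(z))\cap Q_2(z)|\,dt.$$

By Lemma 3.2(a) the integrand vanishes for $|t|\ge\Lambda$. Proposition 5.1 and the Gaussian tail of $\Lambda$ give

$$\mathbb EX\le CRe^{-cR}+32\,\mathbb E(\Lambda-R)_+\le Ce^{-cR}.$$

Let $u_1,u_2$ be local solutions in $Q_R(z)$. Let $y\in P_z\cap\Omega$ be a Lebesgue point of both, with $2\Delta:=u_1(y)-u_2(y)>0$. By (F1) and Lemma 3.2(a), $|u_i(y)|\le\|g\|_{L^\infty(Q_3(z)\cap\Omega)}+9$.

For $u_2(y)+\Delta<t<u_1(y)$ put $E_1=\{u_1>t\}$ and $E_2=\{u_2>t-\Delta\}$. These sets satisfy the hypotheses of Lemma 3.2(b) with $h=g-t$. Moreover, in $Q_{R-1}(z)$,

$$E_1\setminus E_2\subset\{u_1>t\}\setminus\{u_2>t\}\subset\mathcal D_t(Q_{R-1}(z)).$$

Integrating over these $t$ gives $X\ge c\Delta^4\Lambda^{-5}$. The same holds with $u_1$ and $u_2$ exchanged. Hence

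$$\|u_1-u_2\|_{L^\infty(P_z)}\le\omega_R(z):=C(\Lambda^5X)^{1/4}.$$

Finally, $\mathbb E\,\omega_R(z)^2\le C(\mathbb E\Lambda^5)^{1/2}(\mathbb EX)^{1/2}\le Ce^{-cR}$. □

## 6. Conclusion

For bounded images on a rectangle, independent Gaussian pixel noise of any positive variance makes the isotropic problem (1.1) exponentially local. With exact subdomain solves, an overlap logarithmic in the desired accuracy can therefore replace the outer iteration. The same estimate bounds how far the classical primal Schwarz method can stall from the minimizer.

Since Theorem 4.1 is proved by compactness, the argument does not tell how large the overlap must be for given $\alpha$ and $\sigma$. It also rests on the decomposition into level sets [5, 7], so it does not apply directly to the usual isotropic finite difference scheme or to deblurring.
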